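# Optimal Sample Complexity of Stochastic Nonconvex Optimization under General Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fradin, Sadiev, Condat and Richtárik determined how many samples are needed to find an $\varepsilon$-stationary point when the gradient noise has a bounded $p$-th moment and its increments have a bounded $q$-th moment, for $p,q\le2$. We replace the two powers by general convex functions $\Phi$ and $\Psi$. We prove a lower bound for all randomized algorithms and give a method that matches it up to constants whenever $\Phi$ is doubling, and up to one logarithm otherwise. In particular, for all $p\in(1,\infty]$ and $q\in[1,\infty]$ with $(p,q)\ne(\infty,1)$, the complexity is

$$\Theta\Big((\sigma/\varepsilon)^{\max\{2,p'\}}+\bar L\Delta\,\varepsilon^{-2}(\sigma/\varepsilon)^{\max\{1,p'/q\}}\Big),\qquad p'=\tfrac p{p-1}.$$

Noise moments of order above two therefore improve the rate whenever $q<2$. Our guarantees also hold with high probability, at an additive cost, which answers a question of Fradin et al.

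## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_\xi f(x,\xi),$$

where $F$ is smooth, need not be convex, and has initial gap at most $\Delta$. We want a point with $\mathbb E\|\nabla F(x)\|\le\varepsilon$ from few samples, each of which may be evaluated at several points.

The cost depends on how large the noise is at one point and on how fast it changes between points. Fradin et al. [6] measure these properties by

$$\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^p\le\sigma^p,\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^q\le\bar L^q\|x-y\|^q.\tag{1}$$

Write $S=\sigma/\varepsilon\ge1$. Their main result gives the complexity $\Theta(S^{p'}+\bar L\Delta\varepsilon^{-2}S^{p'/q})$ for $p\in(1,2]$ and $q\in[1,2]$.

For other exponents, their upper bound applies after lowering $p$ and $q$ to two. This loses nothing when estimating one gradient, but it can lose a power of $\varepsilon$ in optimization. For $(p,q)=(4,1)$ it gives $\varepsilon^{-4}$, while we show that the optimal rate is $\varepsilon^{-10/3}$. This leads to the question:

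*Which quantity determines the sample complexity under an arbitrary pair of moment conditions?*

### 1.1 Our Contributions

- **A general lower bound.** For convex moment functions $\Phi,\Psi$, we identify the complexity through a one-dimensional maximization involving their inverses (Theorem 3.1).
- **A matching method.** A multiscale estimator attains this bound for every doubling $\Phi$ and every $\Psi$ (Theorem 4.1). For finite $p$, no logarithm is lost even on the critical line $q=p'$.
- **Two evaluations per sample.** Variants using two evaluations are optimal for every subquadratic $\Phi$, and under (1) for all $(p,q)$ outside the segment $q=p'<2$ (Theorem 4.2).
- **High-probability bounds.** For $p<q$, the high-probability rate in [6] is slower than the rate in expectation, and [6] asks whether this gap is fundamental. We show that it is not.

**Table 1.** Sample complexity under (1), with $\bar A=\bar L\Delta/\varepsilon^2$ and failure probability $e^{-\ell}$.

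| Result | Exponents | Complexity |
|---|---|---|
| [6], [10], expectation | $p,q\le2$ | $\Theta(S^{p'}+\bar AS^{p'/q})$ |
| [6], high probability | $p,q\le2$ | $\tilde O\big((\sqrt{\bar A}+S)^{2+\max\{1/(p-1),\,p'/q\}}\big)$ |
| This paper, expectation | all but $(\infty,1)$ | $\Theta(S^{\max\{2,p'\}}+\bar AS^{\max\{1,p'/q\}})$ |
| This paper, high probability | all but $(\infty,1)$ | $O\big((S^{\max\{2,p'\}}+\bar A)\ell+\bar AS^{\max\{1,p'/q\}}\big)$ |

### 1.2 Related Works

**Lower bounds.** Arjevani et al. [1] settled $p=q=2$, building on [2]. The lower bound of [6] concerns zero-respecting methods. Jiang [10] proved it for randomized methods and gave an adaptive optimal algorithm, again for $p,q\le2$.

Our hard objective is, up to constants, the chain that Peng, Tang and Jia [12] use for finite sums. Hiding each direction in many weakly informative samples is also their idea, and they credit concurrent work of Jin for a bounded-noise version. We combine it with the rare revelations and smooth gates of [1].

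**Variance reduction.** SPIDER [5] and STORM [4] use gradient differences under second-moment assumptions. Heavy-tailed versions appear in [11], [7] and [6]. Differences at several time scales appear in nested variance reduction [16]. Our estimator shares each sample among all scales.

**Robust estimation and other tools.** We use normalized steps [3], a metric median [9], and Pinelis's exponential supermartingale [13]. We sum over scales with a maximal function, in the manner of Hedberg [8].

## 2 Notation and Assumptions

The letters $c,C$ denote positive universal constants that may change between lines. We write $a\wedge b=\min\{a,b\}$, and $\operatorname{clip}_\lambda$ is the projection onto the ball of radius $\lambda$.

A *Young function* is a convex, lower semicontinuous $\Phi:[0,\infty)\to[0,\infty]$ with $\Phi(0)=0$ that is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. Fix Young functions $\Phi,\Psi$ with $\Phi(z)/z\to\infty$. Let $\zeta(x,\xi)=\nabla f(x,\xi)-\nabla F(x)$.

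**Assumption 2.1 (Objective).** $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 2.2 (Noise).** For all $x$, $\mathbb E\zeta(x,\xi)=0$ and $\mathbb E\Phi(\|\zeta(x,\xi)\|)\le1$.

**Assumption 2.3 (Increments).** For all $x\ne y$, $\mathbb E\Psi\big(\|\zeta(x,\xi)-\zeta(y,\xi)\|/\|x-y\|\big)\le1$.

The *power case* is $\Phi(z)=(z/\sigma)^p$, $\Psi(z)=(z/\delta)^q$. An infinite exponent means an almost sure bound. For $p,q\le2$ this is the $(q,\delta)$-similarity model of [6].

**Complexity parameters.** Define

$$a(r)=\max\{z:\Phi(z)\le r\},\qquad b(r)=\max\{z:\Psi(z)\le r\},\qquad \sigma=a(1),\quad\delta=b(1).$$

The functions $a,b$ are positive, nondecreasing and concave, so $a(r)/r$ and $b(r)/r$ are nonincreasing. Throughout, $0<\varepsilon\le\sigma\wedge\sqrt{L\Delta}$. Let $r_*\ge1$ be the largest solution of $a(r)=\varepsilon r$, and put $\Lambda=\varepsilon r_*$ and $\gamma=\varepsilon/L$. Our bounds involve

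$$A=\frac{L\Delta}{\varepsilon^2},\qquad m=\max_{1\le r\le r_*}\frac{a(r)^2}{\varepsilon^2r},\qquad w=\max_{1\le r\le r_*}\frac{a(r)\,\big(a(r)\wedge\gamma b(r)\big)}{\varepsilon^2r}.\tag{2}$$

We call $\Phi$ *doubling* if $\Phi(z)/z^P$ is nonincreasing for some $P\in[2,\infty)$. Otherwise we set $P=\infty$. Let $\kappa=P\wedge\log_2(4m)\ge2$. Then

$$a(r)\le2(r/r')^{1/\kappa}a(r')\qquad(1\le r\le r'\le r_*).\tag{3}$$

Indeed, if $\kappa=P$, then $a(r)/r^{1/P}$ is nondecreasing. Otherwise $(r'/r)^{1/\kappa}\le m^{1/\kappa}\le2$, because $r_*\le m$.

**Protocol.** As in [1, 6], in each round the algorithm chooses up to $K$ points and receives their stochastic gradients for one fresh sample. The sample complexity is the number of rounds. The algorithm outputs a finite list of points, and $\mathcal G$ denotes the average of $\|\nabla F\|$ over the list. A uniformly chosen element $\hat x$ satisfies $\mathbb E\|\nabla F(\hat x)\|=\mathbb E\mathcal G$.

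## 3 Lower Complexity Bounds

Each $r$ in (2) corresponds to a hard instance. A fraction $1/r$ of its samples is informative, and on those samples the noise has size about $a(r)$ and Lipschitz constant at most $b(r)$. The bounds of [6] correspond to the endpoint $r=r_*$.

**Theorem 3.1.** Fix $K\ge1$. Each statement below holds in a suitable dimension, for every randomized algorithm with $N$ rounds, on some instance satisfying Assumptions 2.1–2.3.

(a) If $N\le c(m+A+Aw)$, then $\mathbb P(\mathcal G\ge c\varepsilon)>1/2$. This holds even if the oracle also returns $f(x,\xi)$ and the exact value $F(x)$.

(b) Let $0<\beta\le1/2$, and suppose that exact values are not returned. If $N\le c\,(m\log(1/\beta)+A+Aw)$, then $\mathbb P(\mathcal G\ge c\varepsilon)>\beta$.

The proof is in Appendix A.

## 4 Optimal Method under General Moment Conditions

Given an integer $\ell\ge1$, set

$$k=\lceil8\kappa\ell\rceil,\qquad n=\lceil\max\{k,\kappa w\}\rceil,\qquad T=\lceil A+\ell m/n\rceil,\qquad \alpha=1\wedge\frac{\gamma\delta}\sigma.$$

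Let $J\ge0$ be the least integer with $H:=2^J\ge m/n$, and let $\mu=\varepsilon m/H$. Then

$$\mu\le n\varepsilon,\qquad H\le2T,\qquad\text{and}\qquad \mu\ge\kappa w\varepsilon/2\ \text{ if }H\ge2.\tag{4}$$

The method keeps a rough estimate $c_s$ of $\nabla F(x_s)$ and works with the residuals

$$Y_s(\xi)=\operatorname{clip}_{100\Lambda}\big(\nabla f(x_s,\xi)-c_s\big).$$

A *splitting* is a family of functions $\psi_{s,u}(\xi)$, $0\le u<H$, computed from $(Y_v(\xi))_{v\le s}$, such that

$$\sum_{u=0}^{H-1}\mathbb E_\xi\,\psi_{t-u,u}=\mathbb E_\xi Y_t.\tag{5}$$

Here and below, $\mathbb E_\xi$ integrates over an independent sample with the trajectory held fixed. The vector $\psi_{s,u}$ is what a sample drawn at time $s$ contributes $u$ steps later. Our main choice is the *Haar splitting*

$$\psi_{s,u}=2^{-J}Y_s+\sum_{0\le j<J:\ 2^j>u}2^{-j-1}\,(Y_s-Y_{s-2^j}).\tag{6}$$

To check (5), let $\bar Y_j=2^{-j}\sum_{u<2^j}Y_{t-u}$. Scale $j$ contributes $\bar Y_j-\bar Y_{j+1}$ and the first term contributes $\bar Y_J$. These add up to $Y_t$.

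The median $\operatorname{med}$ of $k$ vectors is the one among them that is the center of the smallest ball containing more than $k/2$ of the vectors.

**Algorithm 1.**

1. Put $x_0=0$, and let $c_0$ be the median of $k$ stochastic gradients at $x_0$. Put $x_s=x_0$ and $c_s=c_0$ for $s<0$. For $s=1-H,\dots,-1$, draw a batch $\xi_{s,1},\dots,\xi_{s,n}$.
2. For $t=0,\dots,T-1$:
   - If $t\ge1$, draw $k$ fresh samples $\xi_i'$ and set
   $$c_t=(1-\alpha)\Big(c_{t-1}+\operatorname{med}_i\big[\nabla f(x_t,\xi'_i)-\nabla f(x_{t-1},\xi'_i)\big]\Big)+\alpha\operatorname{med}_i\nabla f(x_t,\xi_i').$$
   - Draw a fresh batch $\xi_{t,1},\dots,\xi_{t,n}$ and set, with $0/0=0$,
   $$g_t=c_t+\frac1n\sum_{u=0}^{H-1}\sum_{i=1}^n\operatorname{clip}_\mu\psi_{t-u,u}(\xi_{t-u,i}),\qquad x_{t+1}=x_t-\gamma\frac{g_t}{\|g_t\|}.$$
3. Output $x_0,\dots,x_{T-1}$.

Each sample is queried only once, when it is drawn, at the points its splitting requires.

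### 4.1 Convergence Analysis

**Theorem 4.1.** Under Assumptions 2.1–2.3, Algorithm 1 with the splitting (6) uses at most

$$C\big(m\ell+\kappa A(\ell+w)\big)$$

samples, evaluates each at no more than $\log_2(4m)$ points, and satisfies $(\mathbb E\mathcal G^\ell)^{1/\ell}\le C\varepsilon$. In particular, $\mathcal G\le eC\varepsilon$ with probability at least $1-e^{-\ell}$.

For doubling $\Phi$ we have $\kappa\le P$. The case $\ell=1$ then matches Theorem 3.1(a), up to constant factors in the budget and the accuracy.

**Theorem 4.2.** With a different splitting, the same guarantee holds with two evaluations per sample in each of these cases:

(i) $\Phi(z)/z^2$ is nonincreasing (take $P=2$), and $\Psi$ is arbitrary.

(ii) The power case with $q<2<p<\infty$, $q\ne p'$ and $\delta=L$. Here the constants depend on $p,q$.

Both theorems are proved in Appendix B.

**Corollary 4.3.** Assume (1) with $p\in(1,\infty]$, $q\in[1,\infty]$, and $\varepsilon\le c(\sigma\wedge\sqrt{\bar L\Delta})$. If $(p,q)\ne(\infty,1)$, the minimax number of samples for $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ is

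$$\Theta_{p,q}\Big(S^{\max\{2,p'\}}+\frac{\bar L\Delta}{\varepsilon^2}\,S^{\max\{1,p'/q\}}\Big).$$

For $(p,q)=(\infty,1)$, this holds up to a factor $O(\log S)$ in the second term. Two evaluations per sample suffice unless $q=p'<2$.

*Proof.* The class (1) contains the power case with $L=\delta=\bar L/2$ and is contained in the one with $L=\delta=2\bar L$. When $\delta=L$, we have $a(r)=\sigma r^{1/p}$, $r_*=S^{p'}$, and $\gamma b(r)=\varepsilon r^{1/q}\le a(r)$ on $[1,r_*]$. Hence

$$m=S^{\max\{2,p'\}},\qquad w=S\max_{1\le r\le S^{p'}}r^{1/p+1/q-1}=S^{\max\{1,p'/q\}}.$$

Apply the three theorems with $\varepsilon$ rescaled by constants. If $p,q\ge2$, first lower $p$ to $2$ in the upper bound. If $p=\infty$ and $1<q<2$, lower $p$ to a finite value with $p'<q$. Neither change affects the formula. ∎

### 4.2 Discussion of the Obtained Results

The factor $S^{p'/q}$ found in [6] stays correct exactly up to the conjugate exponent $q=p'$, and then saturates at $S$. For $q<2<p$, the corollary improves the rate $\varepsilon^{-2-2/q}$ obtained from [6, 10] to $\varepsilon^{-2-\max\{1,p'/q\}}$. For example, $(p,q)=(4,4/3)$ already gives $\Theta(\varepsilon^{-3})$.

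For doubling $\Phi$, the dependence on confidence matches Theorem 3.1(b) whenever $\ell\le1+w$ or $A\le m$. Under (1), this includes every failure probability $\beta\ge e^{-\sigma/\varepsilon}$. As in [6], the high-probability guarantee concerns the average gradient norm along the trajectory.

We do not determine whether the logarithm is needed for non-doubling $\Phi$, whether two evaluations suffice when $q=p'<2$, or whether the term $A\ell$ can be reduced for smaller $\beta$. The method needs the problem parameters and stores its last $H$ batches.

## A Proofs of the Lower Bounds

### A.1 The Worst-Case Function

Fix integers $T,h,D\ge1$ and a real $r\ge1$. Let $G$ be a smooth nondecreasing function equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\rho(z)=z/\sqrt{1+\|z\|^2}$ on $\mathbb R^D$. Its first two derivatives are bounded independently of $D$.

For $x=(x_1,\dots,x_T)\in(\mathbb R^D)^T$ and hidden vectors $\theta_i\in\mathbb R^D$, put $s_0=1$, $s_i=\langle\theta_i,\rho(x_i)\rangle$, and

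$$F(x)=\tfrac18\|x\|^2-\sum_{i=1}^TG(s_{i-1})(s_i+2).$$

A sample consists of independent $B\sim\mathrm{Ber}(1/r)$ and $\eta_i\sim\mathcal N(0,I/D)$. We call it *active* if $B=1$. With $\nu=32\sqrt{h-1}$, define

$$Z_i=rB\big(\theta_i+\nu\eta_i\mathbf 1\{\|\eta_i\|\le2\}\big),\qquad Q_i=\sum_{j\ge i}G(2s_j)^2,\qquad\chi_i=G(s_{i-1})\big(1-G(Q_i)\big),$$

$$f(x,\xi)=F(x)-\sum_{i=1}^T\chi_i(x)\,\langle Z_i-\theta_i,\rho(x_i)\rangle.$$

Call $\theta_i$ *regular* if $0.9\le\|\theta_i\|\le2$. Let $\varsigma=r\sqrt h$ for active samples and $\varsigma=1$ otherwise. Then $\mathbb EZ_i=\theta_i$, and $\|Z_i-\theta_i\|\le66\varsigma$ for regular $\theta_i$.

**Lemma A.1.** There are universal $c_0>0$ and $C_0\ge66$ such that, if all $\theta_i$ are regular:

1. $F(0)-\inf F\le4T$, and $\nabla F$ is $C_0$-Lipschitz.
2. $\zeta(\cdot,\xi)$ has mean zero, is bounded by $C_0\varsigma$, and is $C_0\varsigma$-Lipschitz.
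3. If $s_T<\frac12$, then $\|\nabla F(x)\|\ge c_0$.

*Proof.* (1) Each summand of the chain lies in $[0,4]$. As a function of $s\in[-2,2]^T$, the chain has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Each $s_i$ depends only on its own block and has bounded first and second derivatives. The chain rule bounds $\nabla^2F$.

(2) We have $\|\nabla Q_i\|^2\le CQ_i$, and $\nabla^2Q_i$ is block diagonal with bounded blocks. The support of $\chi_i$ lies in $\{Q_i\le\frac12\}$, so $\chi_i$ has bounded gradient and Hessian. For $j>i$, the support of $\chi_j$ lies in $\{s_{j-1}\ge\frac14\}\subset\{Q_i\ge1\}$. The supports are therefore disjoint. Hence $f-F$ has gradient and Hessian bounded by $C\max_i\|Z_i-\theta_i\|$.

(3) Let $i$ be the first index with $s_i<\frac12$. Then

$$\nabla_{x_i}F=x_i/4-v\,\nabla\rho(x_i)\theta_i,\qquad v=1+G'(s_i)(s_{i+1}+2)\in[1,C_1],$$

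with $v=1$ if $i=T$. Put $t=\sqrt{1+\|x_i\|^2}$. The matrix $\nabla\rho(x_i)$ has eigenvalue $t^{-3}$ along $x_i$ and $t^{-1}$ on its orthogonal complement.

- If $\|x_i\|\le1$, the gradient has norm at least $0.9\cdot2^{-3/2}-\frac14>0.06$.
- If $\|x_i\|\ge8C_1+4$, it has norm at least $1$.
- Otherwise let $e=x_i/\|x_i\|$. If $\langle\theta_i,e\rangle\le0$, the component of the gradient along $e$ is at least $\frac14$. If not, $0<\langle\theta_i,e\rangle\le\sqrt2s_i<1/\sqrt2$. The orthogonal component then has norm at least $\sqrt{0.81-0.5}/t\ge c$. ∎

### A.2 Hiding the Directions

**Lemma A.2.** Let $\theta,\eta^1,\dots,\eta^{h-1}$ be independent $\mathcal N(0,I/D)$ vectors. An observer receives the vectors $\theta+\nu\eta^l$ and independent side information. It then chooses $v_1,\dots,v_U$ in the unit ball adaptively, learning $\langle\theta,v_l\rangle$ after each choice. Then

$$\mathbb P\big(\max_l|\langle\theta,v_l\rangle|\ge\tfrac18\big)\le CU/D.$$

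*Proof.* Let $\hat\theta$ be the conditional mean of $\theta$ given the noisy copies. It is zero if $h=1$ and has law $\mathcal N(0,I/(1025D))$ otherwise. Chebyshev's inequality gives $\mathbb P(\|\hat\theta\|\ge\frac1{16})\le C/D$.

The remainder $\theta-\hat\theta$ is independent of the initial information and is an isotropic centered Gaussian with coordinate variance at most $1/D$. Apply Gram–Schmidt to the $v_l$. Each new direction is determined by the past and is orthogonal to the directions already measured. The remainder therefore has conditional second moment at most $1/D$ along it. So its projection onto $\operatorname{span}(v_l)$ has expected squared norm at most $U/D$. Markov's inequality finishes the proof. ∎

**Lemma A.3.** Draw the $\theta_i$ independently from $\mathcal N(0,I/D)$. Let an algorithm use $N\le rhT/10$ rounds and output $\hat x$. If $D\ge CT(NK+1)$, then with probability at least $\frac45$ all $\theta_i$ are regular and $\|\nabla F(\hat x)\|\ge c_0$.

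*Proof.* A query or output preceded by $l$ active rounds is said to be in *stage* $1+\lfloor l/h\rfloor$. Consider a simulated oracle that does not truncate the $\eta_j$ and, in stage $i$, replaces $G(s_j)$ and $G(2s_j)$ by zero for all $j\ge i$.

In the simulated formulas, $\chi_i=G(s_{i-1})$. Thus $f$ depends on $\theta_i$ only through $Z_i$, while the value $F(x)$ depends on it only through $\langle\theta_i,\rho(x_i)\rangle$. Neither depends on $\theta_j$ or $Z_j$ for $j>i$.

Fix $j$. Condition on the other blocks, the Bernoulli variables and the algorithm's seed. Every point chosen in a stage at most $j$ is computed from at most $h-1$ noisy copies of $\theta_j$ and from earlier linear measurements of it. By Lemma A.2, all these points have $|s_j|<\frac18$, except with probability $C(NK+1)/D$.

Take a union bound over $j$. By Chebyshev's inequality, the probability that some $\theta_i$ is irregular or some $\|\eta_i\|$ exceeds $2$ is at most $CT(N+1)/D$. The total exceptional probability is at most $\frac1{10}$. Outside these events, the omitted terms vanish near every query, so the simulated run equals the true run.

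By Markov's inequality, fewer than $hT$ rounds are active with probability at least $\frac9{10}$. The output is then in a stage at most $T$, so $s_T<\frac18$ and Lemma A.1(3) applies. ∎

### A.3 Proof of Theorem 3.1

**Step 1: From points to lists.** Suppose that, with probability at least $\frac45$, a random instance is admissible and a uniform element of the output list has gradient norm at least $c\varepsilon$. By Markov's inequality, with probability at least $\frac35$ the instance is admissible and half of the list has this property. Some fixed admissible instance then has $\mathbb P(\mathcal G\ge c\varepsilon/2)\ge\frac35$.

**Step 2: The moment conditions.** Suppose $X\ge0$ is at most $a(r)/2$ on an event of probability $1/r$ and at most $a(r)/(2r)$ elsewhere. Convexity gives

$$\mathbb E\Phi(X)\le\tfrac1r\cdot\tfrac r2+\tfrac12=1.$$

The same holds for $b$ and $\Psi$.

For $r\in[1,r_*]$, choose $h=\lfloor(a(r)/(\varepsilon r))^2\rfloor\ge1$. Then $X=\varepsilon\varsigma/2$ satisfies these bounds, and $rh\ge a(r)^2/(2\varepsilon^2r)$. Put $\varepsilon_0=\varepsilon/(2C_0)$.

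**Step 3: The terms $Aw$ and $A$.** Let $r$ attain $w$. Set

$$\lambda=\max\{\gamma,a(r)/b(r)\},\qquad T=\lfloor\Delta/(\varepsilon\lambda)\rfloor,\qquad\text{so that}\qquad Aw=\frac{a(r)^2}{\varepsilon^2r}\cdot\frac{\Delta}{\varepsilon\lambda}.$$

If $T=0$, then $Aw<m$, and Step 4 covers this term. Otherwise use the samples $\varepsilon_0\lambda f(x/\lambda,\xi)$.

By Lemma A.1, the gap is at most $\Delta$ and the smoothness constant is at most $L$. The noise is at most $\varepsilon\varsigma/2$. Its Lipschitz constant is at most $(\varepsilon\varsigma/2)\,b(r)/a(r)$. By Step 2, the instance is admissible. Lemma A.3 gives gradient norm at least $c_0\varepsilon_0$ whenever $N\le Aw/40\le rhT/10$.

The choice $r=h=1$, $\lambda=\gamma$, $T=\lfloor A\rfloor$ has no noise and gives the term $A$ in the same way.

**Step 4: The term $m$.** Let $r$ attain $m$, and use $f(x,\xi)=\frac L2\|x\|^2-\varepsilon_0\langle Z_1,x\rangle$ on $\mathbb R^D$. For regular $\theta_1$, the gap is at most $2\varepsilon_0^2/L\le\Delta$. The noise is constant in $x$ and at most $\varepsilon\varsigma/2$.

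If $N\le m/20\le rh/10$, fewer than $h$ rounds are active with probability at least $\frac9{10}$. Exact values give only linear measurements of $\theta_1$. Apply Lemma A.2 to the normalized queries and output, removing the truncation as before. For large $D$, with probability at least $\frac45$, $\theta_1$ is regular and its projection onto the span of $\hat x$ has norm below $\frac18$. Then $\|L\hat x-\varepsilon_0\theta_1\|\ge\varepsilon_0/2$.

Choosing the instance for the largest of the three terms proves (a).

**Step 5: Confidence.** Keep this $r$, and let $\varphi=\varepsilon r/(2a(r))\le\frac12$. On $\mathbb R$, take $f(x,\xi)=\frac L2x^2-Zx$. Under hypothesis $s\in\{-1,1\}$, let $Z=\pm a(r)/4$ with probabilities $(1\pm s\varphi)/(2r)$, and $Z=0$ otherwise.

Then $\mathbb EZ=s\varepsilon/8$, and both instances are admissible by Step 2. Their gradients differ by $\varepsilon/4$ everywhere, so no list has $\mathcal G<\varepsilon/8$ for both. The Kullback–Leibler divergence per round is

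$$\frac\varphi r\log\frac{1+\varphi}{1-\varphi}\le\frac{4\varphi^2}r=\frac1m.$$

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (the Bretagnolle–Huber inequality [15]). Hence one instance has $\mathbb P(\mathcal G\ge\varepsilon/8)\ge\frac14e^{-N/m}$. This exceeds $\beta$ when $\beta<\frac1{16}$ and $N\le\frac m2\log\frac1\beta$. Together with (a), this proves (b). ∎

## B Missing Proofs in Section 4

### B.1 Auxiliary Lemmas

Sums over $s$ run over $\mathcal S=\{1-H,\dots,T-1\}$, and $|\mathcal S|\le3T$ by (4). Put $d_s=c_s-\nabla F(x_s)$ and

$$M_s=200\Big(1+\frac{\|d_s\|+\|d_{s-1}\|}\sigma+\frac{\|d_s-d_{s-1}\|}{\gamma\delta}\Big),\qquad\bar M=\Big(\frac1{|\mathcal S|}\sum_sM_s^{2\kappa}\Big)^{1/(2\kappa)}.$$

**Lemma B.1 (Centers).** We have $\|d_s\|_{L^{2\kappa\ell}}\le48\sigma$ and $\|\bar M\|_{L^{2\kappa\ell}}\le C$.

*Proof.* All norms here are in $L^{2\kappa\ell}$. By Jensen's inequality, a gradient has mean error at most $\sigma$, and a one-step difference has mean error at most $\gamma\delta$. By Lemma C.1, the errors $e_s'$ and $e_s''$ of their medians have norms at most $24\sigma$ and $24\gamma\delta$. For $s\ge1$,

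$$d_s=(1-\alpha)(d_{s-1}+e_s'')+\alpha e_s'.$$

Since $(1-\alpha)\gamma\delta\le\alpha\sigma$, induction gives $\|d_s\|\le48\sigma$. Since $\alpha\sigma\le\gamma\delta$, we get $\|d_s-d_{s-1}\|\le24\gamma\delta+72\alpha\sigma\le96\gamma\delta$. Thus $\|M_s\|\le C$, and Jensen's inequality bounds $\bar M$. ∎

Writing $\zeta_s=\zeta(x_s,\xi)$, define

$$R_s=\max\big\{1,\Phi(\|\zeta_s\|),\Phi(\|\zeta_{s-1}\|),\Psi(\|\zeta_s-\zeta_{s-1}\|/\gamma)\big\},\qquad\bar R_s=R_s\wedge r_*.$$

For every trajectory, $\mathbb E_\xi R_s\le4$.

**Lemma B.2 (Residuals).** With $y_s=M_sa(\bar R_s)$,

$$\|Y_s\|,\ \|Y_{s-1}\|\le\frac{y_s}2,\qquad\|Y_s-Y_{s-1}\|\le\frac{M_s\,w\varepsilon^2R_s}{a(\bar R_s)}.$$

*Proof.* We have $Y_s=\operatorname{clip}_{100\Lambda}(\zeta_s-d_s)$. The first claim follows from $\|\zeta_s\|,\|\zeta_{s-1}\|,\sigma\le a(R_s)$ if $R_s\le r_*$, and from the clipping otherwise.

Clipping is nonexpansive, so the difference is at most $M_s(a(\bar R_s)\wedge\gamma b(R_s))$. Now use $b(R_s)\le b(\bar R_s)R_s/\bar R_s$ and the definition of $w$. ∎

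Let $\omega(z)=z\wedge(z^2/\mu)$. It is nondecreasing, and $\omega(z+z')\le4\omega(z)+4\omega(z')$. The *energy* of a splitting is

$$\mathcal E=\sum_s\sum_{u<H}\mathbb E_\xi\,\omega(\|\psi_{s,u}\|).$$

**Lemma B.3 (Reduction to energy).** If $\mathcal E\le C\varepsilon T\bar M^3$ for every trajectory, then $\|\mathcal G\|_{L^\ell}\le C\varepsilon$.

*Proof.* Put $\mathcal E_t=\sum_u\mathbb E_\xi\omega(\|\psi_{t-u,u}\|)$, so that $\sum_{t=0}^{T-1}\mathcal E_t\le\mathcal E$. By (5), the error $g_t-\nabla F(x_t)$ is the sum of three terms.

*Bias of the inner clipping.* Its norm is at most

$$\mathbb E_\xi(\|\zeta_t\|-\Lambda)_++(\|d_t\|-96\Lambda)_+\le4\varepsilon+96\Lambda\Big(\frac{\|d_t\|}{96\Lambda}\Big)^\kappa.$$

Here we used that $\|\zeta_t\|\le\Lambda$ if $R_t\le r_*$, and $\|\zeta_t\|\le\varepsilon R_t$ otherwise. By Lemma B.1 and (3), the last term has $L^\ell$ norm at most $96\Lambda(\sigma/(2\Lambda))^\kappa\le96\Lambda/r_*=96\varepsilon$.

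*Bias of the outer clipping.* Its norm is at most $\mathcal E_t$, since $(z-\mu)_+\le\omega(z)$.

*Martingale term.* Call it $e_t$. Each function $\psi_{s,u}$ is determined before batch $s$ is drawn. So $e_t$ is a sum of martingale differences over batches $t-H+1,\dots,t$, each of norm at most $B=2\mu/n\le2\varepsilon$. Since $(z\wedge\mu)^2\le\mu\omega(z)$, their conditional variances sum to at most $B\mathcal E_t/2$.

Let $U_t=(\|e_t\|-\mathcal E_t/2)/B-1$. By Lemma C.2, $e^{U_t}$ has conditional mean at most $1$ given everything before batch $t-H+1$. Times in one residue class modulo $H$ use disjoint batches. Iterated conditioning therefore gives $\mathbb E\exp(\sum_{t\equiv j}U_t)\le1$ for each class $j$.

By convexity, $\mathbb E\exp(H^{-1}\sum_tU_t)\le1$. Thus $\Xi=(H^{-1}\sum_tU_t)_+$ satisfies $\mathbb P(\Xi>z)\le e^{-z}$, and $\|\Xi\|_{L^\ell}\le\ell$. Since $BH=2\varepsilon m/n\le2\varepsilon T/\ell$,

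$$\sum_t\|e_t\|\le\mathcal E/2+2\varepsilon T+2\varepsilon T\,\Xi/\ell.$$

Combining the three terms with Lemma B.1 shows that $T^{-1}\sum_t\|g_t-\nabla F(x_t)\|$ has $L^\ell$ norm at most $C\varepsilon$. Smoothness gives

$$F(x_{t+1})\le F(x_t)-\gamma\|\nabla F(x_t)\|+2\gamma\|g_t-\nabla F(x_t)\|+L\gamma^2/2.$$

Sum over $t$, and use $\Delta/(\gamma T)\le\varepsilon$ and $L\gamma=\varepsilon$. ∎

### B.2 Proof of Theorem 4.1

The number of samples is at most $n|\mathcal S|+kT\le4nT\le8nA+4m\ell$. Each is evaluated at no more than $\max\{2,J+1\}\le\log_2(4m)$ points. It remains to bound the energy.

**Step 1: Separating the scales.** Put $D_{s,j}=\|Y_s-Y_{s-2^j}\|$ for $j<J$, and $D_{s,J}=\|Y_s\|$. Let $\omega_j(z)=z\wedge(z^2/(2^j\mu))$. For any $z_j\ge0$,

$$\sum_u\sum_{j:2^j>u}2^{-j}z_j=\sum_jz_j,\qquad\sum_u\Big(\sum_{j:2^j>u}2^{-j}z_j\Big)^2=\sum_{i,j}2^{-\max\{i,j\}}z_iz_j\le6\sum_j2^{-j}z_j^2.$$

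The inequality uses $\sum_i2^{-|i-j|/2}\le6$. Apply the first identity to the scales with $D_{s,j}>2^j\mu$ and the second bound to the others. This gives

$$\sum_u\omega(\|\psi_{s,u}\|)\le24\sum_{j\le J}\omega_j(D_{s,j}).$$

By Lemma B.2 and the definition of $m$,

$$\omega_J(D_{s,J})\le y_s^2/(\varepsilon m)\le\varepsilon M_s^2R_s.\tag{7}$$

This handles $j=J$. For the other scales we may assume $H\ge2$, so $w\varepsilon\le2\mu/\kappa$.

**Step 2: Charging each difference to an endpoint.** For a nonnegative sequence $X$ on $\mathcal S$, define

$$\langle X\rangle_j(s)=2^{-j}\sum_{v\in\mathcal S:\,|v-s|\le2^j}X_v,\qquad X^*=\max_j\langle X\rangle_j.$$

The operator $\langle\cdot\rangle_j$ has norm at most $3$ on $\ell^1$ and $\ell^2$. The Hardy–Littlewood inequality [14] gives $\|X^*\|_v\le C\frac v{v-1}\|X\|_v$ for $1<v\le2$.

By Lemma B.2, $\|Y_v-Y_{v-1}\|\le X_v+X_v'$, where

$$X_v=w\varepsilon^2M_v\bar R_v/a(\bar R_v),\qquad X_v'=w\varepsilon M_vR_v/r_*.$$

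A nonzero $D_{s,j}$ has $s\ge1$, so both endpoints $s,s-2^j$ lie in $\mathcal S$. Let $z$ be the endpoint with the larger $\|Y_z\|$. Then $D_{s,j}\le y_z\wedge2^j\langle X+X'\rangle_j(z)$. Each $z$ is charged at most twice per scale, so

$$\sum_s\omega_j(D_{s,j})\le8\sum_s\Big[\omega_j\big(y_s\wedge2^j\langle X\rangle_j(s)\big)+\omega_j\big(y_s\wedge2^j\langle X'\rangle_j(s)\big)\Big].\tag{8}$$

**Step 3: The sequence $X$.** Two geometric series give $\sum_j2^{-j}(y\wedge2^jz)^2\le4yz$. Hence the first terms in the brackets of (8) sum over $j$ to at most $4y_sX^*(s)/\mu$.

Let $\kappa'=\kappa/(\kappa-1)$. For $r,r'\in[1,r_*]$,

$$a(r)\,r'/a(r')\le r+2r^{1/\kappa}(r')^{1/\kappa'}.$$

This follows from concavity if $r'\le r$, and from (3) otherwise. Consequently

$$y_sX^*(s)\le w\varepsilon^2M_s\Big[R_sM^*(s)+2R_s^{1/\kappa}\,(MR^{1/\kappa'})^*(s)\Big].$$

Sum over $s$ and take $\mathbb E_\xi$. Hölder's inequality and the maximal inequality, with exponents $2$ and $\kappa'$, give

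$$\mathbb E_\xi\sum_sy_sX^*(s)\le Cw\varepsilon^2\Big[\sum_sM_s^2+\kappa\Big(\sum_sM_s^\kappa\Big)^{1/\kappa}\Big(\sum_sM_s^{\kappa'}\Big)^{1/\kappa'}\Big]\le C\kappa w\varepsilon^2T\bar M^2.$$

After division by $\mu$, this is at most $C\varepsilon T\bar M^2$.

**Step 4: The sequence $X'$.** Put $t_j=2^j\mu/\Lambda$ and $W_{s,j}=\langle MR\rangle_j(s)$. Then

$$2^j\langle X'\rangle_j(s)\le z_{s,j}:=\frac{2\Lambda t_jW_{s,j}}{\kappa r_*}.$$

For $t_j\le1$, use $\omega_j(z_{s,j})\le\varepsilon t_jW_{s,j}$. These $t_j$ sum to at most $2$, so these scales contribute at most $C\varepsilon T\bar M$ after summing over $s$ and taking $\mathbb E_\xi$.

For $t_j>1$, let $\eta=1/(\kappa-1)\in(0,1]$, so that $(1+\eta)/\kappa=\eta$ and $\kappa^\eta\le2$. By (3), $y_s\le2M_s\Lambda(R_s/r_*)^{1/\kappa}$. Therefore

$$\omega_j(y_s\wedge z_{s,j})\le\frac{y_s^{1+\eta}z_{s,j}^{1-\eta}}{t_j\Lambda}\le\frac{C\varepsilon}\kappa\,t_j^{-\eta}M_s(M_sR_s)^\eta W_{s,j}^{1-\eta}\le\frac{C\varepsilon}\kappa\,t_j^{-\eta}M_s(M_sR_s+W_{s,j}).$$

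We have $\sum_{t_j>1}t_j^{-\eta}\le2\kappa$ and $\mathbb E_\xi\sum_sM_s(M_sR_s+W_{s,j})\le16\sum_sM_s^2$. So these scales contribute at most $C\varepsilon T\bar M^2$.

Altogether $\mathcal E\le C\varepsilon T\bar M^2$. Since $\bar M\ge1$, Lemma B.3 proves the moment bound. Markov's inequality gives the probability bound. ∎

### B.3 Proof of Theorem 4.2

**Case (i).** Here $a=\Phi^{-1}$ and $a(r)^2/r$ is nondecreasing, so $m=r_*$. We give each residual a lifetime that depends on its size. Define

$$\tau(z)=H\wedge\frac{z^2}{\mu\varepsilon\Phi(z)},\qquad\Gamma_u(y)=\Big(1-\frac u{\tau(\|y\|)}\Big)_+y,\qquad\psi_{s,u}=\Gamma_u(Y_s)-\Gamma_{u+1}(Y_{s-1}),$$

with $\Gamma_u(0)=0$. Since $\Gamma_0$ is the identity and $\Gamma_H=0$, (5) follows by telescoping.

Both $\tau(z)$ and $z/\tau(z)$ are nondecreasing. The radial profile $\phi(z)=(z-uz/\tau(z))_+$ is therefore nondecreasing and $1$-Lipschitz, with $0\le\phi(z)\le z$. By the law of cosines, $\Gamma_u$ is $1$-Lipschitz.

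Put $\tau_s=\tau(a(\bar R_s))=a(\bar R_s)^2/(\mu\varepsilon\bar R_s)$. For $0<z\le y_s$, the same monotonicity gives

$$\tau(z)\le M_s\tau_s,\qquad z^2/\tau(z)\le M_s^2\mu\varepsilon R_s.$$

Split $\psi_{s,u}$ into $\Gamma_u(Y_s)-\Gamma_{u+1}(Y_s)$ and $\Gamma_{u+1}(Y_s)-\Gamma_{u+1}(Y_{s-1})$.

With $z=\|Y_s\|$, the norms of the first parts are at most $z/\tau(z)$ and sum to $z$. Their values of $\omega$ sum to at most $z^2/(\mu\tau(z))\le\varepsilon M_s^2R_s$.

The second parts vanish if $H=1$. Otherwise at most $M_s\tau_s$ of them are nonzero. By Lemma B.2 and (4), each has norm at most $D=M_s\mu\varepsilon R_s/a(\bar R_s)$.

- If $R_s\le r_*$, they contribute at most $M_s\tau_sD^2/\mu=\varepsilon M_s^3R_s$.
- If $R_s>r_*$, they contribute at most $M_s\tau_sD=\varepsilon M_s^2R_s$.

Thus $\mathcal E\le C\varepsilon T\bar M^3$, and Lemma B.3 applies.

**Case (ii).** Attach to each sample an independent index $j\in\{0,\dots,J\}$ with law $\pi$. Keep only term $j$ of (6), divided by $\pi_j$, where term $J$ is $2^{-J}Y_s$. This needs at most two evaluations. With $\mathbb E_\xi$ also averaging over the index, (5) holds, and

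$$\mathcal E\le\sum_j\pi_j^{-1}\sum_s\mathbb E_\xi\,\omega_j(D_{s,j}).$$

Let $j<J$, so that $\mu\ge w\varepsilon$. For $s\ge1$, put $\tilde M=M_s+M_{s-2^j}+\langle M\rangle_j(s)$. Since $\gamma\delta=\varepsilon$, Minkowski's inequality gives

$$\|D_{s,j}\|_{L^p(\xi)}\le\tilde M\sigma,\qquad\|D_{s,j}\|_{L^q(\xi)}\le\tilde M2^j\varepsilon.$$

Define $\vartheta$ by $\frac12=\frac\vartheta p+\frac{1-\vartheta}q$. Use $\omega_j(z)\le z^v/(2^j\mu)^{v-1}$ with $v=2$ and $v=q$, and interpolate the $L^2$ norm. This yields

$$\sum_s\mathbb E_\xi\omega_j(D_{s,j})\le C\varepsilon T\bar M^2\lambda_j,\qquad\lambda_j=\frac{S^{2\vartheta}2^{j(1-2\vartheta)}}w\wedge\frac{2^j}{w^{q-1}}.$$

By (7), the same bound holds for $j=J$ with $\lambda_J=1$.

- If $q>p'$, then $\vartheta<\frac12$, $w=S$ and $2^j\le m/w=S$. Hence $\lambda_j\le(2^j/S)^{1-2\vartheta}$.
- If $q<p'$, then $\vartheta>\frac12$ and $w=S^{p'/q}$, which gives $S^{2\vartheta}/w=w^{(q-1)(2\vartheta-1)}$. Hence $\lambda_j=z_j^{1-2\vartheta}\wedge z_j$ with $z_j=2^j/w^{q-1}$.

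In both cases, geometric summation gives $\sum_j\sqrt{\lambda_j}\le C_{p,q}$. Choosing $\pi_j$ proportional to $\sqrt{\lambda_j}$ gives $\mathcal E\le C_{p,q}\,\varepsilon T\bar M^2$, and Lemma B.3 applies. ∎

## C Technical Lemmas

**Lemma C.1 (Median; cf. [9]).** Let $z_1,\dots,z_k$ be independent, with $k\ge4$ and $\mathbb E\|z_i-z\|\le\lambda$. Then $\|\operatorname{med}_iz_i-z\|_{L^{k/4}}\le24\lambda$.

*Proof.* Suppose more than $k/2$ points lie within distance $r$ of $z$. The selected ball has radius at most $2r$ and contains one of them, so its center is within $3r$ of $z$.

Take $r=4\lambda y$ with $y\ge1$. By Markov's inequality and a union bound, the supposition fails with probability at most $2^k(4y)^{-k/2}=y^{-k/2}$. Integrating this tail gives $\mathbb E\big(\|\operatorname{med}_iz_i-z\|/(12\lambda)\big)^{k/4}\le2$. ∎

**Lemma C.2 (cf. [13]).** Let $X_i\in\mathbb R^d$ be finitely many martingale differences with $\|X_i\|\le1$, and let $V=\sum_i\mathbb E[\|X_i\|^2\mid\text{past}]$. Then $\mathbb E\exp(\|\sum_iX_i\|-V)\le2$.

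*Proof.* The function $\varphi(x)=\cosh\|x\|$ satisfies $\nabla^2\varphi\preceq\varphi I$ and $\varphi(x+y)\le e^{\|y\|}\varphi(x)$. For a centered $X$ with $\|X\|\le1$, Taylor's formula gives

$$\mathbb E\varphi(x+X)\le\varphi(x)\big(1+(e-2)\,\mathbb E\|X\|^2\big).$$

Hence $\varphi(\sum_{i\le j}X_i)\exp(-V_j)$ is a supermartingale, where $V_j$ is the partial sum defining $V$. Conclude with $e^z\le2\cosh z$. ∎
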